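\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\DeclareMathOperator{\E}{E}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{Sharp Finite Sample Complexity of Sequential Monte Carlo Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much Markov chain mixing a sequential Monte Carlo sampler needs between resampling steps. For $S$ steps, density ratios bounded by $\gamma$ and error tolerance $\epsilon$, we show that $N=\mathcal{O}(\gamma\log S+\epsilon^{-2})$ particles suffice if each kernel is run to total variation accuracy of order $\min\{\epsilon,1/(\gamma S)\}$ from a warm start. The bound of Marion, Mathews and Schmidler and its later refinements require accuracy of order $1/(NS)$, and multiply $\epsilon^{-2}$ by $\log S$. Our number of particles is optimal, and our accuracy is optimal up to a logarithm among those that do not depend on $N$. The result extends to unbounded weights. For kernels with spectral gap $\rho$ we find a trade-off between particles and transitions: over a wide range of $N$, the worst-case number of transitions per step has exact order $\rho^{-1}\log\gamma\,(1+\log S/\log N)$. Under a mild lower tail condition on the weights, neither number depends on $S$. This removes the logarithmic factors from the earlier bounds for finite spaces and product measures.
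\end{abstract}

\section{Introduction}

A sequential Monte Carlo (SMC) sampler~\cite{chopin,ddj} carries $N$ particles along a sequence of distributions $\mu_0,\dots,\mu_S=\pi$, alternating between resampling and $t$ transitions of a Markov kernel. It uses $SNt$ transitions in all. To compare it with Markov chain Monte Carlo (MCMC), one needs to know which pairs $(N,t)$ produce an accurate estimate.

Finite sample results obtained from Feynman--Kac semigroups~\cite{delmoral} usually ask more of the kernels than the MCMC literature provides. Giraud and Del Moral~\cite{giraud} assume a uniform Dobrushin contraction, and Whiteley~\cite{whiteley} assumes drift and minorization conditions. Eberle and Marinelli~\cite{eberle}, Schweizer~\cite{schweizer}, and Lee and Santana-Gijzen~\cite{lee} use logarithmic Sobolev or hyperboundedness inequalities.

Marion, Mathews and Schmidler~\cite{mms} gave a bound in terms of the mixing time $\tau(\delta,2)$ to accuracy $\delta$ from a $2$-warm start. Their main theorem states that, if the ratios of adjacent normalized densities are at most $\gamma$, then
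\begin{equation}\label{eq:old}
N\ge \tfrac12\log(128S)\max\{9\gamma^2,\epsilon^{-2}\},\qquad t\ge \tau\big(\tfrac1{8NS},2\big)
\end{equation}
give error at most $\epsilon$ with probability $3/4$. For kernels with spectral gap $\rho$ the second condition becomes $t\ge\log(16NS)/\rho$. The same authors later replaced $\gamma^2$ by a multiple of the second moment $L$ of the density ratios~\cite{mms2}. Le Fay, Chopin and Vihola~\cite{lcv} extended the approach to normalizing constants and to waste-free SMC, which is a different algorithm. For expectations under the standard sampler their bound~\cite[Theorem 2.2]{lcv} has the same form as that of~\cite{mms2}, and they state it for a larger mixing time than $\tau$ (see Section~\ref{sec:space}). All of these bounds for the standard sampler couple every particle, at every step, to an exact draw. This is the source of the accuracy $1/(NS)$. The concluding section of~\cite{mms} raises the question of whether the resulting logarithmic factors can be removed.

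In this paper we improve both conditions in \eqref{eq:old}, for the same algorithm, and prove lower bounds showing that little further improvement is possible. Table~\ref{tab} summarizes the upper bounds. The number of transitions no longer grows with the number of particles, and under a spectral gap it decreases. The question from~\cite{mms} has a two-part answer. Under the assumptions of that paper an additive term $\gamma\log S$ in $N$ is necessary. If very small weights are rare, then $N$ and $t$ can both be chosen independently of $S$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Result & Density ratios & Particles $N$ & Transitions $t$\\
\hline
\cite{mms} & at most $\gamma$ & $(\gamma^2+\epsilon^{-2})\log S$ & $\tau(1/(NS),2)$\\
\cite{mms2} & second moment $L$ & $(L+\epsilon^{-2})\log S$ & $\tau(1/(NS),2)$\\
Corollary~\ref{cor:bounded} & at most $\gamma$ & $\gamma\log S+\epsilon^{-2}$ & $\tau(\min\{\epsilon,1/(\gamma S)\},2)$\\
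Corollary~\ref{cor:L2} & second moment $L$ & $L\log S+\epsilon^{-2}$ & $\tau(\min\{\epsilon,1/(S\min\{LS,N\})\},2)$\\
\hline
\cite{mms} & at most $\gamma$ & $(\gamma^2+\epsilon^{-2})\log S$ & $\rho^{-1}\log(NS)$\\
Theorem~\ref{thm:gap} & at most $\gamma$ & $\gamma\log S+\epsilon^{-2}$ & $\rho^{-1}\log\gamma\,\big(1+\frac{\log S}{\log(N/\log S)}\big)$\\
Theorem~\ref{thm:free} & also rarely below $1/M$ & $\epsilon^{-2}$ & $\rho^{-1}\log(M\gamma)$\\
\hline
\end{tabular}
\caption{Sufficient conditions for error $\epsilon$ with probability $3/4$, for $\gamma,S\ge2$. Absolute constants are omitted. The last three rows assume a spectral gap $\rho$.}
\label{tab}
\end{table}

From~\cite{mms} we take the idea of showing, by induction, that the marginal law of a resampled particle is warm once a bad event has been discarded. We use no coupling. We show instead that, for bounded weights, one step increases the warmness by a factor of only $1+\mathcal{O}(\gamma/N)$. Removing this small excess from all $N$ particles has a cost in probability that does not depend on $N$.

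Section~\ref{sec:smc} describes the algorithm, and Section~\ref{sec:main} states the results. The upper bounds are proved in Section~\ref{sec:bounds} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:geometric} treats geometric mixtures on finite spaces and product spaces.

\section{Sequential Monte Carlo}\label{sec:smc}

\subsection{Notation}

Let $\mu_0,\dots,\mu_S=\pi$ be probability measures on $(\mathcal{X},\mathcal{B})$ with $\mu_s\ll\mu_{s-1}$, and fix finite versions of the density ratios $G_s=d\mu_s/d\mu_{s-1}$. We write $\mu(g)=\int g\,d\mu$, and $\|g\|_{q,s}$ for the norm of $L_q(\mu_s)$. For a random variable, $\|\cdot\|_p$ is the usual $L_p$ norm. Total variation distance is $\|\nu-\mu\|_{\TV}=\sup_B|\nu(B)-\mu(B)|$.

A probability measure $\nu$ is \emph{$\omega$-warm} for $\mu$ if $\nu\le\omega\mu$. For a $\mu_s$-invariant Markov kernel $K_s$, let
\[
\tau_s(\delta,\omega)=\min\{t\ge1:\ \|\nu K_s^t-\mu_s\|_{\TV}\le\delta\text{ for every $\omega$-warm }\nu\}.
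\]
By invariance, the inequality continues to hold for all larger $t$.

We use two standard inequalities for the average $\bar Z$ of $N$ independent, identically distributed variables with values in $[0,b]$ and mean $\theta$. Hoeffding's inequality bounds each of $\Pr(\bar Z-\theta\ge x)$ and $\Pr(\theta-\bar Z\ge x)$ by $e^{-2Nx^2/b^2}$. Chernoff's inequality gives
\begin{equation}\label{eq:chernoff}
\Pr(\bar Z<\theta/2)\le e^{-N\theta/(8b)}.
\end{equation}

\subsection{The algorithm}

We consider the sampler of~\cite{mms}. The particles $X_0^1,\dots,X_0^N$ are independent draws from $\mu_0$. Step $s=1,\dots,S$ has three parts.
\begin{enumerate}
\item[(i)] Give $X_{s-1}^n$ a weight proportional to $G_s(X_{s-1}^n)$. Only unnormalized densities are needed for this.
\item[(ii)] Draw $N$ particles independently from the weighted sample. If all weights are zero, use equal weights.
\item[(iii)] Move each of them independently with $P_s=K_s^t$ to obtain $X_s^1,\dots,X_s^N$.
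\end{enumerate}
The estimator of $\pi(f)$ is $\hat f=N^{-1}\sum_nf(X_S^n)$.

\subsection{Probability space}\label{sec:space}

Let $\F_s$ be generated by $X_0^{1:N},\dots,X_s^{1:N}$, and let $\F_{-1}$ be trivial. Define random probability measures by
\[
\eta_s=\frac1N\sum_{n=1}^N\delta_{X_s^n},\qquad
\psi_s(g)=\frac{\eta_{s-1}(G_sg)}{\eta_{s-1}(G_s)},\qquad
\nu_s=\psi_sP_s,\qquad \nu_0=\mu_0,
\]
with $\psi_s=\eta_{s-1}$ if the denominator vanishes. Given $\F_{s-1}$, the particles $X_s^{1:N}$ are independent with law $\nu_s$.

We do not try to show that the particles are close in total variation to an independent sample from $\mu_s$. The coupling in the appendix of~\cite{mms} is constructed conditionally on the resampled particle. Its failure probability is therefore an average over $x$ of $\|K_s^t(x,\cdot)-\mu_s\|_{\TV}$, and Le Fay et al.~\cite{lcv} accordingly state the theorems of~\cite{mms,mms2} for the mixing time defined by this average. That time can be infinite when $\tau_s$ is small. For instance, take the standard Gaussian measure on $\mathbb{R}^{\mathbb{N}}$ and the autoregression with coefficient $1-\rho\in(0,1)$ in every coordinate. It has spectral gap $\rho$, but $K^t(x,\cdot)$ is singular to the invariant law for every $x$ and $t$. Our results use only $\tau_s$, the quantity in the original statement of~\cite{mms}.

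\section{Main result}\label{sec:main}

We use the following assumptions, each for $s=1,\dots,S$. In the notation of~\cite{mms}, $\gamma=WZ$.

\textbf{AS1.} $G_s\le\gamma$.

\textbf{AS2.} $K_s$ is $\mu_s$-invariant, with mixing time $\tau_s(\delta,\omega)$.

The main theorem does not need AS1. It depends on the weights through the mass lost by truncating them at a level $b$,
\[
r(b)=\max_{1\le s\le S}\mu_{s-1}\big((G_s-b)_+\big).
\]
Truncation is a familiar device in the analysis of importance sampling; see for example~\cite{cd}.

\begin{theorem}\label{thm:main}
Assume AS2. Fix $\epsilon,\delta>0$ and $b\ge1$ with $r=r(b)\le1/4$. Let $N\ge32b$ and $t\ge\max_s\tau_s(\delta,2)$. Then for every measurable $f$ with $|f|\le1$,
\[
\Pr\big(|\hat f-\pi(f)|>\epsilon\big)\le
2e^{-N\epsilon^2/8}+\frac{24\delta}{\epsilon}
+S\Big(e^{-N/(16b)}+34b\delta+3r\min\{1,2N\delta\}\Big).
\]
\end{theorem}

Call the sampler \emph{$\epsilon$-accurate} if $\Pr(|\hat f-\pi(f)|\le\epsilon)\ge3/4$ for every measurable $f$ with $|f|\le1$. Throughout, $\ell=\log(16S)$.

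\begin{corollary}\label{cor:bounded}
Assume AS1 and AS2. The sampler is $\epsilon$-accurate if
\begin{enumerate}
\item $N\ge\max\{16\gamma\ell,\ 28/\epsilon^2\}$,
\item $t\ge\max_s\tau_s(\delta,2)$, where $\delta=\min\big\{\frac{\epsilon}{384},\ \frac1{544\gamma S}\big\}$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:L2}
Assume AS2, and that $\mu_{s-1}(G_s^2)\le L$ for all $s$. The sampler is $\epsilon$-accurate if
\begin{enumerate}
\item $N\ge\max\{16L\ell,\ 28/\epsilon^2\}$,
\item $t\ge\max_s\tau_s(\delta,2)$, where $\delta=\min\big\{\frac{\epsilon}{384},\ \frac1{S\min\{2^{15}LS,\,40N\}}\big\}$.
\end{enumerate}
\end{corollary}

We have not optimized the constants, which are larger than those in \eqref{eq:old}. The gain in order is polynomial when the kernels mix at a polynomial rate. For example, if $\tau_s(\delta,2)\asymp\delta^{-\alpha}$, $\gamma=\mathcal{O}(1)$ and $\epsilon=1/S$, then $t$ falls from $(S^3\log S)^\alpha$ to $S^\alpha$.

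More can be said when the kernels have a spectral gap. As in~\cite{mms}, we do not require reversibility.

\textbf{AS3.} $K_s$ is $\mu_s$-invariant, and $\|K_sg\|_{2,s}\le(1-\rho)\|g\|_{2,s}$ whenever $\mu_s(g)=0$. Here $0<\rho\le1$.

\begin{theorem}\label{thm:gap}
Assume AS1 and AS3. The sampler is $\epsilon$-accurate if
\begin{enumerate}
\item $N\ge16\max\{\gamma\ell,\ \epsilon^{-2}\}$,
\item $\displaystyle t\ge\frac{4\log(10\gamma)}{\rho}\max\Big\{1,\ \frac{\ell}{\log(N/\ell)}\Big\}$.
\end{enumerate}
\end{theorem}

For bounded $\gamma$, a fixed number of relaxation times per step is thus enough once $N$ exceeds a fixed positive power of $S$. In particular, if $\epsilon\le S^{-c}$ for a fixed $c>0$, the cost is $\mathcal{O}(S\rho^{-1}\epsilon^{-2})$. The cost given by \eqref{eq:old} is larger by a factor $\log S\,\log(S/\epsilon)$.

The remaining dependence on $S$ is caused by very small weights.

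\textbf{AS4.} $\mu_{s-1}(G_s<1/M)\le(32S)^{-2}$, where $M\ge1$.

\begin{theorem}\label{thm:free}
Assume AS1, AS3 and AS4. The sampler is $\epsilon$-accurate if $N\ge16/\epsilon^2$ and $t\ge2\rho^{-1}\log(48M\gamma)$.
\end{theorem}

If $N$ may grow linearly in $S$, we can locate the critical value of $t$ exactly. Put $\sigma=\sqrt\gamma\,(1-\rho)^t$.

\begin{theorem}\label{thm:threshold}
Assume AS1 and AS3, and that $\sigma<1$. The sampler is $\epsilon$-accurate if
\[
N\ge\max\Big\{\frac{256(\gamma-1)S}{(1-\sigma)^2},\ \frac{64}{(1-\sigma^2)\epsilon^2}\Big\}.
\]
\end{theorem}

The last two theorems are lower bounds. We say that the sampler \emph{fails} on a sequence of distributions and kernels if $\Pr(|\hat f-\pi(f)|>1/4)\ge1/2$ for some $f$ with $|f|\le1$.

\begin{theorem}\label{thm:lowergap}
Let $\gamma\ge2$, $0<\rho\le1/2$, $N\ge2$ and $S,t\ge1$. In each of the following cases there is a sequence satisfying AS1 and AS3 on which the sampler fails:
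\begin{enumerate}
\item[(a)] $N\le\frac\gamma3\log(S/3)$;
\item[(b)] $\sigma>1$ and $N\le\sigma^{2S}/10$;
\item[(c)] $\lceil2\log N/\log\gamma\rceil\,(10\log\gamma+3\rho t)\le\log S$.
\end{enumerate}
\end{theorem}

Part (a) holds for every $t$, and so for every mixing accuracy. Order $\epsilon^{-2}$ particles are needed even with independent draws from $\pi$. Hence the number of particles in Corollaries~\ref{cor:bounded} and~\ref{cor:L2} and in Theorem~\ref{thm:gap} has the optimal order. Part (b) and Theorem~\ref{thm:threshold} show that the worst-case number of particles changes from at most linear to exponential in $S$ at $\sigma=1$.

To compare with the condition on $t$ in Theorem~\ref{thm:gap}, suppose that $N\le\gamma^{S/2}/10$ and that the sampler is $1/4$-accurate on every sequence satisfying AS1 and AS3. Part (b) gives $\sigma^2<\sqrt\gamma$. Since $(1-\rho)^{-2t}\le e^{3\rho t}$, this gives $\log\gamma<6\rho t$. Part (c) then yields
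\begin{equation}\label{eq:necessary}
t\ge\frac{\log\gamma}{126\rho}\max\Big\{1,\ \frac{\log S}{\log(\gamma N)}\Big\}.
\end{equation}
If $N\ge\max\{\gamma,\ell^2\}$, then $\log(\gamma N)\le4\log(N/\ell)$, and \eqref{eq:necessary} matches Theorem~\ref{thm:gap} up to an absolute constant. For $16\gamma\ell\le N<\ell^2$ the two differ by at most a factor $\mathcal{O}(\log\ell)$.

\begin{theorem}\label{thm:lowermix}
There is an absolute constant $C$ with the following property. Let $\gamma\ge2$, $0<\delta\le1/\gamma$, $t=1$ and $N\le\gamma^{S/2}/10$. There are sequences satisfying AS1 and AS2, with ergodic kernels and $\tau_s(\delta,2)=1$, as follows.
\begin{enumerate}
\item[(a)] On one of them, $\Pr(|\hat f-\pi(f)|\ge\delta)\ge1/2$ for some $f$ with $|f|\le1$.
\item[(b)] If $\gamma\delta S\ge C\log(1/\delta)$ and $N\ge C\delta^{-4}\log S$, there is one on which the sampler fails. It also satisfies $\mu_{s-1}(G_s^2)\le1+\gamma^2\delta$.
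\end{enumerate}
\end{theorem}

So in Corollary~\ref{cor:bounded} the requirement $\delta=\mathcal{O}(\epsilon)$ cannot be dropped, and for large $S$ the term $1/(544\gamma S)$ cannot be raised to $C\log(\gamma S)/(\gamma S)$. Taking $\gamma=\delta^{-1/2}$ shows that, for $L=2$, the order $S^{-2}$ in Corollary~\ref{cor:L2} cannot be raised to $(2C\log S)^2S^{-2}$.

\section{Error bounds}\label{sec:bounds}

\subsection{Inductive argument}

We first restate warm mixing as a covariance bound.

\begin{lemma}\label{lem:cov}
Let $P$ be $\mu$-invariant, with $\|\nu P-\mu\|_{\TV}\le\delta$ for all $2$-warm $\nu$. For measurable $u,v:\mathcal{X}\to[0,1]$,
\[
|\mu(v\,Pu)-\mu(v)\mu(u)|\le\delta.
\]
In particular, $\mu((Pu-\mu(u))_+)\le\delta$ and $\mu((\mu(u)-Pu)_+)\le\delta$.
\end{lemma}

\begin{proof}
The function $1+v-\mu(v)$ is the density of a $2$-warm probability measure $\nu$, and $\nu P(u)-\mu(u)=\mu(vPu)-\mu(v)\mu(u)$. For the last two claims, take $v$ to be the indicator of $\{Pu>\mu(u)\}$ or of its complement.
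\end{proof}

The next lemma shows that normalizing by the empirical weights inflates a law by a factor close to one.

\begin{lemma}\label{lem:resample}
Let $X^1,\dots,X^N$ be independent with law $\nu$ and empirical measure $\eta$, where $N\ge2$. Let $G\ge0$ satisfy $\theta=\nu(G\wedge b)\ge1/2$, and let $A=\{\eta(G\wedge b)\ge\theta/2\}$. Then $\Pr(A^c)\le e^{-N/(16b)}$, and for every $g\ge0$,
\[
\E\Big[\one_A\frac{\eta(Gg)}{\eta(G)}\Big]\le\Big(1+\frac{4b}N\Big)\frac{\nu(Gg)}\theta.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:chernoff}. Put $U=(N\theta)^{-1}\sum_{n\ge2}(G\wedge b)(X^n)$, which is independent of $X^1$. On $A$ we have $\eta(G)\ge\theta\max\{U,1/2\}$. By symmetry, the expectation equals
\[
\E\Big[\one_A\frac{G(X^1)g(X^1)}{\eta(G)}\Big]\le\frac{\nu(Gg)}\theta\,\E\frac1{\max\{U,1/2\}}.
\]
For $u\ge0$ we have $1/\max\{u,1/2\}\le1+(1-u)+2(1-u)^2$. For $u\ge1/2$ this follows from $1/u=1+(1-u)+(1-u)^2/u$, and for $u<1/2$ the right side exceeds $2$. Now $\E(1-U)=1/N$ and $\operatorname{Var}U\le(b/\theta-1)/N$. Therefore
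\[
\E\frac1{\max\{U,1/2\}}\le1+\frac1N+\frac2{N^2}+\frac2N\Big(\frac b\theta-1\Big)\le1+\frac{2b}{N\theta}\le1+\frac{4b}N.\qedhere
\]
\end{proof}

In place of a sequence of good events we construct decreasing random variables $Y_s\in[0,1]$. One may think of $Y_s$ as the conditional probability that the run has not been discarded by step $s$. These variables appear only in the analysis.

\begin{lemma}\label{lem:warm}
Under the hypotheses of Theorem~\ref{thm:main} there are random variables $1=Y_0\ge Y_1\ge\dots\ge Y_S\ge0$, with $Y_s$ measurable with respect to $\F_{s-1}$, such that for $1\le s\le S$ and $B\in\mathcal{B}$,
\begin{align}
\E[Y_s\psi_s(B)]&\le3\mu_s(B),\label{eq:warm}\\
\E[Y_{s-1}-Y_s]&\le e^{-N/(16b)}+34b\delta+3r\min\{1,2N\delta\}.\label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
Let $m=1-r$ if $2N\delta\le1$, and $m=1$ otherwise. Define $a$ and $\omega$ by
\[
1+a=\frac{1+4b/N}m,\qquad\omega=2(1+a).
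\]
Since $m\ge3/4$ and $N\ge32b$, we have $2<\omega\le3$ and $a\le\frac43(4b/N+1-m)$. We prove \eqref{eq:warm} with $\omega$ in place of $3$. Let $0\le s<S$, suppose that $Y_0,\dots,Y_s$ have been constructed, and write $G=G_{s+1}$.

\emph{Step 1: the excess density.} If $s\ge1$, the measure $\E[Y_s\psi_s(\cdot)]$ has a density $v\le\omega$ with respect to $\mu_s$, and $\mu_s(v)=\E Y_s\le1$. By invariance, the measure $\E[Y_s\nu_s(\cdot)]=(v\mu_s)P_s$ has a density $h\le\omega$. Apply Lemma~\ref{lem:cov} to $v/\omega$ and $u=\one\{h>1\}$:
\[
\mu_s((h-1)_+)\le\mu_s(vP_su)-\mu_s(v)\mu_s(u)\le\omega\delta.
\]
For $0\le x\le\omega$ we have $(x-2)_+\le\frac{\omega-2}{\omega-1}(x-1)_+$. Hence
\begin{equation}\label{eq:excess}
\mu_s((h-2)_+)\le\frac{\omega(\omega-2)}{\omega-1}\,\delta\le4a\delta.
\end{equation}
If $s=0$, then $h=1$ and \eqref{eq:excess} is trivial. Put $\phi=2/\max\{2,h\}$, so that $h\phi\le2$ and $h(1-\phi)=(h-2)_+$.

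\emph{Step 2: definition of $Y_{s+1}$.} Let $\theta=\nu_s(G\wedge b)$, which is $\F_{s-1}$-measurable, and let $A=\{\eta_s(G\wedge b)\ge\theta/2\}$. Set
\[
\chi=\min\{1,(3\theta/m-2)_+\},\qquad
Y_{s+1}=Y_s\,\chi\,\one_A\prod_{n=1}^N\phi(X_s^n).
\]
Note that $\chi\le\theta/m$, that $1-\chi\le\frac3m(m-\theta)_+$, and that $\chi>0$ implies $\theta>2m/3\ge1/2$.

\emph{Step 3: warmness.} The product in $Y_{s+1}$ is at most any one of its factors, so
\[
Y_{s+1}\psi_{s+1}(B)\le Y_s\,\chi\,\one_A\frac{\eta_s(G\phi\one_B)}{\eta_s(G)},
\]
where the right side is zero if $\chi\one_A=0$. Apply Lemma~\ref{lem:resample} conditionally on $\F_{s-1}$, on the event $\chi>0$. Using $\chi/\theta\le1/m$,
\[
\E[Y_{s+1}\psi_{s+1}(B)]\le(1+a)\E[Y_s\nu_s(G\phi\one_B)]=(1+a)\mu_s(h\phi G\one_B)\le\omega\mu_{s+1}(B).
\]

\emph{Step 4: the discarded mass.} We have
\[
Y_s-Y_{s+1}\le Y_s(1-\chi)+\chi\one_{A^c}+Y_s\sum_{n=1}^N\big(1-\phi(X_s^n)\big).
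\]
For the first term put $\bar\theta=\mu_s(G\wedge b)\ge1-r$. If $s=0$, then $\theta=\bar\theta$. If $s\ge1$, then Jensen's inequality, the induction hypothesis and Lemma~\ref{lem:cov} give
\[
\E[Y_s(\bar\theta-\theta)_+]\le\E\big[Y_s\psi_s\big((\bar\theta-P_s(G\wedge b))_+\big)\big]\le3b\delta.
\]
In both cases $\E[Y_s(1-\chi)]\le\frac3m(m-1+r)+12b\delta$. The second term has expectation at most $e^{-N/(16b)}$ by Lemma~\ref{lem:resample}. By \eqref{eq:excess}, the third term has expectation
\[
N\mu_s(h(1-\phi))\le4Na\delta\le22b\delta+6N(1-m)\delta.
\]
Finally, $\frac3m(m-1+r)+6N(1-m)\delta$ equals $6Nr\delta$ if $m=1-r$, and $3r$ if $m=1$. This proves \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Hoeffding's inequality, applied conditionally on $\F_{S-1}$, gives
\[
\Pr(|\hat f-\nu_S(f)|>\epsilon/2)\le2e^{-N\epsilon^2/8}.
\]
Lemma~\ref{lem:cov} with $u=(1+f)/2$ gives $\pi(|P_Sf-\pi(f)|)\le4\delta$. So by \eqref{eq:warm},
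\[
\E\big[Y_S|\nu_S(f)-\pi(f)|\big]\le\E\big[Y_S\psi_S(|P_Sf-\pi(f)|)\big]\le12\delta.
\]
It follows that $\Pr(|\nu_S(f)-\pi(f)|>\epsilon/2)\le\E[1-Y_S]+24\delta/\epsilon$. Summing \eqref{eq:loss} over $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:bounded} and~\ref{cor:L2}]
In both corollaries, $2e^{-N\epsilon^2/8}$ and $24\delta/\epsilon$ are each at most $1/16$. We will choose $b\le N/(16\ell)$, so that $N\ge32b$ and $Se^{-N/(16b)}\le1/16$. It remains to ensure that $r\le1/4$ and that
\[
T=34Sb\delta+3Sr\min\{1,2N\delta\}\le1/16.
\]
Under AS1 take $b=\gamma$. Then $r=0$ and $T\le34/544=1/16$.

Under the second moment bound, $(x-b)_+\le x^2/(4b)$ gives $r(b)\le L/(4b)$, which is at most $1/4$ for $b\ge L$. If $\delta\le1/(40NS)$, take $b=L$. Then $34b\le N$ and $T\le\frac52NS\delta\le1/16$. Otherwise $\delta\le2^{-15}/(LS^2)$, and we take $b=\min\{N/(16\ell),24LS\}\ge L$. The first term of $T$ is at most $816\cdot2^{-15}<1/32$. If $b=24LS$, the second is at most $3Sr\le1/32$. If $b=N/(16\ell)$, it is at most $6SNr\delta\le24SL\ell\delta<1/32$, since $\ell\le3S$.
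\end{proof}

\subsection{Kernels with a spectral gap}

In this subsection and the next we assume AS1 and AS3. Write $\lambda=(1-\rho)^t$ and $Q_sg=G_sP_sg$, so that $\mu_{s-1}(Q_sg)=\mu_s(g)$. The operator $g\mapsto P_sg-\mu_s(g)$ has norm at most $\lambda$ on $L_2(\mu_s)$ and at most $2$ on $L_\infty(\mu_s)$. By the Riesz--Thorin theorem its norm on $L_{2p}(\mu_s)$, $p\ge1$, is at most $2\lambda^{1/p}$. Also $\|G_sg\|_{q,s-1}\le\gamma^{1-1/q}\|g\|_{q,s}$. Hence, whenever $\mu_s(g)=0$,
\begin{equation}\label{eq:contract}
\|Q_sg\|_{2,s-1}\le\sigma\|g\|_{2,s},\qquad
\|Q_sg\|_{2p,s-1}\le2\gamma\lambda^{1/p}\|g\|_{2p,s}.
\end{equation}
Stability estimates of this kind go back to~\cite{eberle,schweizer}, where they are combined with hyperboundedness. We avoid that assumption by restricting to the event that no average weight has been small. For $\kappa\ge1$ let
\[
E_s=\{\eta_{j-1}(G_j)\ge1/\kappa\text{ for }1\le j\le s\}\in\F_{s-1},
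\]
with $E_0$ the sure event. For $s\ge1$ and bounded $g$,
\begin{equation}\label{eq:back}
\one_{E_s}|\nu_s(g)|\le\kappa\,\one_{E_{s-1}}|\eta_{s-1}(Q_sg)|.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $p\ge2$, and suppose that $\beta=2\kappa\gamma\lambda^{1/p}\le1/12$. For $0\le s\le S$ and bounded $g$:
\begin{enumerate}
\item[(a)] if $g\ge0$, then $\E[\one_{E_s}\eta_s(g)]=\E[\one_{E_s}\nu_s(g)]\le2\|g\|_{2,s}$;
\item[(b)] if $\mu_s(g)=0$, then $\|\one_{E_s}\nu_s(g)\|_p\le4\beta\sqrt{p/N}\,\|g\|_{2p,s}$;
\item[(c)] if $|f|\le1$, then $\E[\one_{E_S}(\hat f-\pi(f))^2]\le2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The equality holds because $E_s\in\F_{s-1}$. The inequality is clear for $s=0$. For $s\ge1$ put $\bar g=g-\mu_s(g)$. By \eqref{eq:back}, induction and \eqref{eq:contract},
\[
\E[\one_{E_s}\nu_s(g)]\le\mu_s(g)+\kappa\E[\one_{E_{s-1}}\eta_{s-1}(|Q_s\bar g|)]\le(1+2\kappa\sigma)\|g\|_{2,s},
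\]
and $2\kappa\sigma\le\beta\le1$.

(b) For independent, identically distributed $Z_n$, symmetrization and Khintchine's inequality give $\|N^{-1}\sum_n(Z_n-\E Z_n)\|_p\le2\sqrt{p/N}\,\|Z_1\|_p$. Apply this conditionally on $\F_{s-1}$, and then apply (a) to $|g|^p$:
\begin{equation}\label{eq:mz}
\|\one_{E_s}(\eta_s(g)-\nu_s(g))\|_p\le2\sqrt{p/N}\,\big(\E[\one_{E_s}\nu_s(|g|^p)]\big)^{1/p}\le3\sqrt{p/N}\,\|g\|_{2p,s}.
\end{equation}
Claim (b) is trivial for $s=0$. Suppose it holds at step $s-1$, and let $\mu_s(g)=0$. Since $3+4\beta\le4$, \eqref{eq:mz} gives
\[
\|\one_{E_{s-1}}\eta_{s-1}(Q_sg)\|_p\le4\sqrt{p/N}\,\|Q_sg\|_{2p,s-1}.
\]
Now \eqref{eq:back} and \eqref{eq:contract} give (b) at step $s$.

(c) The hypothesis for $p$ implies the hypothesis for $p=2$. Conditioning on $\F_{S-1}$ and using (b) with $p=2$ and $g=f-\pi(f)$, we obtain
\[
\E[\one_{E_S}(\hat f-\pi(f))^2]\le\frac1N+\E[\one_{E_S}\nu_S(g)^2]\le\frac1N+\frac{16}{144}\cdot\frac2N\cdot4\le\frac2N.\qedhere
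\]
\end{proof}

Suppose that the lemma applies and $N\ge16/\epsilon^2$. By (c) and Markov's inequality, the sampler is $\epsilon$-accurate provided $\Pr(E_S^c)\le1/8$. So in the next two proofs it suffices to show that $\Pr(E_s\setminus E_{s+1})\le1/(8S)$ for $0\le s<S$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $\kappa=4$ and $p=2\max\{1,\ell/\log(N/\ell)\}$. Both $\ell$ and $\log(N/\ell)$ are at least $\log16>2$, so $p\le\ell$. The condition on $t$ gives $\lambda^{1/p}\le(10\gamma)^{-2}$, and hence $\beta\le1/(12\gamma)$. Apply Lemma~\ref{lem:moments}(b) to $g=G_{s+1}-1$, which satisfies $|g|\le\gamma$:
\[
\Pr\big(E_s,\ \nu_s(G_{s+1})<\tfrac12\big)\le\big(8\beta\gamma\sqrt{p/N}\big)^p\le(\ell/N)^{p/2}\le e^{-\ell}.
\]
When $\nu_s(G_{s+1})\ge1/2$, \eqref{eq:chernoff} bounds the conditional probability that $\eta_s(G_{s+1})<1/4$ by $e^{-N/(16\gamma)}\le e^{-\ell}$. Thus $\Pr(E_s\setminus E_{s+1})\le2e^{-\ell}=1/(8S)$.
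\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take $\kappa=2M$ and $p=2$. Then $\beta=4M\gamma\sqrt\lambda\le1/12$. Let $B=\{G_{s+1}<1/M\}$. If $\eta_s(G_{s+1})<1/(2M)$, then $\eta_s(B)>1/2$. By Lemma~\ref{lem:moments}(a) and AS4,
\[
\Pr(E_s\setminus E_{s+1})\le2\E[\one_{E_s}\eta_s(B)]\le4\sqrt{\mu_s(B)}\le\frac1{8S}.\qedhere
\]
\end{proof}

\subsection{The critical number of transitions}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We use the standard martingale decomposition of the unnormalized particle measure~\cite{delmoral}, with truncated increments. Let $D_0=1$ and $D_{s+1}=D_s\eta_s(G_{s+1})$. Then $D_s$ is $\F_{s-1}$-measurable and $D_s\nu_s(g)=D_{s-1}\eta_{s-1}(Q_sg)$. By induction, $\E[D_s\nu_s(g)]=\mu_s(g)$. Define
\[
\xi_s(g)=\one\{D_s\le2\}\,D_s\,(\eta_s(g)-\nu_s(g)).
\]
This has conditional mean zero given $\F_{s-1}$, and
\begin{equation}\label{eq:xi}
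\E\xi_s(g)^2\le\frac2N\E[D_s\nu_s(g^2)]=\frac2N\|g\|_{2,s}^2.
\end{equation}
Write $Q_{j,s}=Q_{j+1}\cdots Q_s$, with $Q_{s,s}$ the identity. If $\mu_s(g)=0$, then $\|Q_{j,s}g\|_{2,j}\le\sigma^{s-j}\|g\|_{2,s}$. If in addition $D_0,\dots,D_s\le2$, telescoping gives
\begin{equation}\label{eq:tele}
D_s\eta_s(g)=\sum_{j=0}^s\xi_j(Q_{j,s}g).
\end{equation}
Set
\[
R=\sum_{k=0}^{S-1}\ \max_{0\le n<S-k}\Big|\sum_{j=0}^n\xi_j\big(Q_{j,j+k}(G_{j+k+1}-1)\big)\Big|.
\]
Each inner sum is a martingale in $n$, and $\|G_{s+1}-1\|_{2,s}^2\le\gamma-1$. Doob's inequality and \eqref{eq:xi} give $\|R\|_2\le(1-\sigma)^{-1}\sqrt{8S(\gamma-1)/N}$. Thus $\Pr(R>1/2)\le1/8$.

We have $D_{n+1}-1=\sum_{s\le n}D_s\eta_s(G_{s+1}-1)$. If $D_0,\dots,D_n\le2$, we may substitute \eqref{eq:tele} and group the terms by $k=s-j$ to get $|D_{n+1}-1|\le R$. By induction, on $\{R\le1/2\}$ every $D_s$ lies in $[1/2,3/2]$. On this event \eqref{eq:tele} gives
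\[
|\hat f-\pi(f)|\le2\Big|\sum_{j=0}^S\xi_j\big(Q_{j,S}(f-\pi(f))\big)\Big|.
\]
By \eqref{eq:xi}, the right side has second moment at most $8/((1-\sigma^2)N)\le\epsilon^2/8$. So it exceeds $\epsilon$ with probability at most $1/8$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Kernels with a spectral gap}

Let $\mathcal{X}=(0,1)$ and let $\mu_0$ be uniform. All weights below are positive, so $U_s(x)=\mu_s((0,x))$ is an increasing bijection of $(0,1)$ that carries $\mu_s$ to the uniform law. We call $U_s(x)$ the \emph{rank} of $x$ at step $s$, and describe weights and kernels in terms of ranks.

For $0<c<1$ and $0<gc<1$, the reweighting $\mathsf{R}(c,g)$ sets $G_s=g$ on $\{U_{s-1}<c\}$ and $G_s=(1-gc)/(1-c)$ elsewhere. A point of rank $u<c$ receives the new rank $gu$. Every other point receives a rank of at least $gc$.

Let $\theta=(1-\rho)^2$ and $0<a\le1$. The kernel $\mathsf{K}_a$ moves a rank $u<\theta a$ to $u/\theta$. From any other rank it draws from the density $(1-\theta\one_{(0,a)})/(1-\theta a)$. It preserves the uniform law. If $\int_0^1h=0$ and $I=\int_0^ah$, then $I^2\le(1-a)\int_a^1h^2$, and therefore
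\[
\int_0^1(\mathsf{K}_ah)^2=\theta\int_0^ah^2+\frac{\theta^2I^2}{1-\theta a}\le\theta\int_0^1h^2.
\]
So $\mathsf{K}_a$, transported to $\mathcal{X}$ by $U_s$, satisfies AS3. In $t$ transitions it takes any rank $u<\theta^ta$ to $u\theta^{-t}$.

\begin{proof}[Proof of Theorem~\ref{thm:lowergap}]
(a) Let $c=1-1/\gamma\ge1/2$. At every step use $\mathsf{R}(c,\theta^t/4)$ and $\mathsf{K}_{1/4}$. Both weights are at most $\gamma$. If all ranks are below $c$ at some step, they are all below $1/4$ at every later step. From any rank, one transition of $\mathsf{K}_{1/4}$ lands in $[c,1)$ with probability at most $4/(3\gamma)$. So at each step $0,\dots,S-1$, whatever the past, all ranks are below $c$ with probability at least
\[
\Big(1-\frac4{3\gamma}\Big)^N\ge e^{-3N/\gamma}\ge\frac3S.
\]
With probability at least $1-e^{-3}$ this happens at one of these steps. Then $f=\one\{U_S<1/4\}$ has $\hat f=1$, whereas $\pi(f)=1/4$.

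(b) Let $\zeta=\theta^t/4$ and $c=(1-\zeta)/\gamma$, and use $\mathsf{R}(c,\gamma)$ at every step. The other weight is at most $1$. At steps $s<S$ use the adjoint of $\mathsf{K}_1$, which also satisfies AS3. It moves $u$ to $\theta u$ with probability $\theta$, and otherwise draws uniformly from $(\theta,1)$. In particular it never takes $u$ below $\theta u$. Since $\gamma\theta^t=\sigma^2>1$, the smallest rank $u_s$ of a particle satisfies
\[
u_s\ge\sigma^2\min\{u_{s-1},c\}\quad(s<S),\qquad\text{so that}\qquad u_{S-1}\ge\min\{\sigma^{2S-2}u_0,\ c\}.
\]
Hence $\Pr(u_{S-1}<c)\le Nc\sigma^{2-2S}\le N\sigma^{-2S}\le1/10$. If $u_{S-1}\ge c$, the last reweighting leaves all ranks in $[1-\zeta,1)$. At step $S$ use the reflection of $\mathsf{K}_1$ under $u\mapsto1-u$. All final ranks are then at least $1-\zeta\theta^{-t}=3/4$, and we take $f=\one\{U_S\ge3/4\}$.

(c) Let $n=\lceil2\log N/\log\gamma\rceil$ and $c_j=\frac14(\theta^t/\gamma)^{n-j}$ for $0\le j\le n$. The steps cycle through phases $0,1,\dots,n$. Phase $0$ uses $\mathsf{R}(1/4,\theta^tc_0/2)$ and $\mathsf{K}_{c_0/2}$. Phase $j\ge1$ uses $\mathsf{R}(c_{j-1},\gamma)$ and $\mathsf{K}_1$. All weights are at most $\gamma$.

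Call a particle produced in phase $j$ \emph{marked} if its rank is below $c_j$. Since $\gamma c_{j-1}=\theta^tc_j$, the offspring of a marked particle are marked in each phase $j\ge1$. The same holds in phase $0$, because $c_n=1/4$. So once all particles are marked they remain so, and $f=\one\{U_S<1/4\}$ has error $3/4$.

From any rank, $\mathsf{K}_{c_0/2}$ lands below $c_0$ with probability at least $c_0/2$. Thus, whatever the past, phase $0$ produces a marked particle with at least this probability. Suppose that a fraction $x\in[1/N,1)$ is marked at the start of phase $j\ge1$. Marked particles have weight $\gamma$ and the others have weight at most $1$. The number of offspring of marked particles is therefore binomial with parameters $N$ and
\[
x'\ge\frac{\gamma x}{\gamma x+1-x}>\frac1N.
\]
Greenberg and Mohri~\cite{gm} proved that a binomial variable with parameters $N$ and $x'>1/N$ is at least its mean with probability greater than $1/4$. So, with probability at least $1/4$, the odds $x/(1-x)$ grow by a factor of at least $\gamma$. After $n$ such phases the odds are at least $\gamma^n/N\ge N$, which forces $x=1$.

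Each complete cycle thus ends with every particle marked with conditional probability at least
\[
q=\frac{c_0}2\,4^{-n}=\frac18\Big(\frac{\theta^t}{4\gamma}\Big)^n.
\]
Since $\gamma^{10}\ge512\gamma$ and $e^{3\rho t}\ge\theta^{-t}$, the hypothesis gives $S\ge128^n/(8q)\ge n+1$. The number of complete cycles is therefore at least $S/(2n+2)\ge4/q$. The sampler has error $3/4$ with probability at least $1-e^{-4}$.
\end{proof}

\subsection{Warm-start mixing}

Both examples use states whose initial mass is so small that no particle visits them. In the second, these states take a little mass from the visited states at every step. A state that is exempt from this loss then gains too many particles.

\begin{proof}[Proof of Theorem~\ref{thm:lowermix}]
The state spaces are finite. Given a set $F_s$ with $\mu_s(F_s)\le\delta$, let $K_s$ fix each point of $F_s$, and draw from $\mu_s(\cdot\mid F_s^c)$ at every other point. For $\nu\le2\mu_s$,
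\[
\|\nu K_s-\mu_s\|_{\TV}=\frac12\sum_{x\in F_s}|\nu(x)-\mu_s(x)|+\frac12|\nu(F_s)-\mu_s(F_s)|\le\delta.
\]
We show that, with these kernels, the stated errors occur with probability at least $4/5$. We then replace $K_s$ by $(1-\zeta)K_s+\zeta\mu_s$, where $\zeta=1/(10NS)$. This makes the kernels ergodic, preserves $\tau_s(\delta,2)=1$, and changes the probability of any event by at most $1/10$.

(a) Take $\mathcal{X}=\{0,1\}$, $\mu_s(1)=\delta\gamma^{s-S}$, $F_s=\{1\}$ and $f=\one_{\{1\}}$. With probability at least $9/10$ no particle starts at $1$. Then $\hat f=0$, whereas $\pi(f)=\delta$.

(b) We may assume $C\ge3$, so that $S\ge2$. Let $p=\delta/3$, $n=\lfloor S/2\rfloor$ and $\mathcal{X}=\{0,*\}\cup\{n+1,\dots,S\}$. Set $\mu_0(*)=p$ and $\mu_0(j)=p\gamma^{1-j}$ for $n<j\le S$, and put the remaining mass at $0$. Let $H_s=\{j:\max\{s,n\}<j\le S\}$ and $m_s=\mu_s(H_s)$. Define $G_s$ to be $\gamma$ on $H_{s-1}$, $1$ at $*$, and
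\[
g_s=1-\frac{(\gamma-1)m_{s-1}}{1-p-m_{s-1}}
\]
elsewhere. This makes $\mu_{s-1}(G_s)=1$. We have $\mu_s(*)=p$, and $\mu_s(j)=p\gamma^{s+1-j}$ for $j\in H_s$. So $m_s\le2p$ for all $s$, and $m_s\ge p$ for $n\le s<S$. Since $p+2\gamma p<1$, we have $0<g_s\le1$. For $s>n$ we have $g_s\le1-\Delta$, where $\Delta=\gamma p/2\ge p$. AS1 holds, and $\mu_{s-1}(G_s^2)\le1+2\gamma^2p\le1+\gamma^2\delta$.

Take $F_s=H_s$ for $s\le n$, and $F_s=H_s\cup\{*\}$ for $s>n$. Since $m_0\le2p\gamma^{-n}\le\gamma^{-S/2}$, with probability at least $9/10$ no particle starts in $H_0$. Condition on this event. Then no particle lies in $H_s$ at any step $s$. Put
\[
x_s=\eta_s(\{*\}),\qquad y_s=\min\Big\{\frac12,\ \frac p2\Big(1+\frac\Delta4\Big)^{s-n}\Big\}.
\]
At step $n$ the particles are independent draws from $\mu_n(\cdot\mid H_n^c)$, so $\Pr(x_n<y_n)\le e^{-Np^2/2}$. For $s>n$, given the past, $Nx_s$ is binomial with success probability $x_{s-1}/(x_{s-1}+g_s(1-x_{s-1}))$. If $x_{s-1}\ge y_{s-1}$, this probability is at least
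\[
\frac{y_{s-1}}{1-\Delta(1-y_{s-1})}\ge y_{s-1}\Big(1+\frac\Delta2\Big)\ge y_s+\frac{p^2}8.
\]
Hoeffding's inequality and a union bound give $\Pr(x_S<y_S)\le Se^{-Np^4/32}$. For $C$ large enough, the hypothesis on $N$ makes this at most $1/10$, and the hypothesis on $\gamma\delta S$ gives $y_S=1/2$. Thus, with probability at least $4/5$, the function $f=\one_{\{*\}}$ has $\hat f\ge1/2$, whereas $\pi(f)=p\le1/6$.
\end{proof}

\section{SMC with geometric mixtures}\label{sec:geometric}

We apply Theorem~\ref{thm:free} to two examples from~\cite{mms}. In both, $\mu_s\propto(d\pi/d\mu_0)^{s/S}\mu_0$.

\subsection{Example: finite spaces}

Let $\mathcal{X}$ be finite with at least two points, let $\mu_0$ be uniform, and let $\pi_0=\min_x\pi(x)>0$. Take $S=\lceil\log(1/\pi_0)\rceil$. The largest value of $G_s$ is at most $e$ times the smallest, so $1/e\le G_s\le e$. Under AS3, Theorem~\ref{thm:free} applies with $N=\lceil16/\epsilon^2\rceil$ and $t=\lceil12/\rho\rceil$. For $\epsilon\le1$ the number of transitions is
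\[
\mathcal{O}\Big(\frac1{\rho\,\epsilon^2}\log\frac1{\pi_0}\Big).
\]
The SMC bound in~\cite{mms} has an additional factor $\log^2\log(1/\pi_0)$. Ours has the order of the bound given there for independent MCMC runs, except that $\rho$ is the smallest gap along the sequence and not the gap at $\pi$.

\subsection{Example: product measures}

Let $\mu_0=\nu^{\otimes d}$ and $\pi=(w\nu)^{\otimes d}$, where $w\le\Gamma$ is a probability density with respect to $\nu$. We assume in addition that $A=\nu(1/w)<\infty$. Take $S=d$, and let $K_s$ be the product of $d$ one-coordinate kernels, each with gap $\rho$ in the sense of AS3. Then $K_s$ satisfies AS3 with the same $\rho$.

Let $z(\beta)=\nu(w^\beta)$, which is log-convex on $[-1,1]$, with $z(0)=1$ and $z(-1)=A$. For $\beta=(s-1)/d$,
\[
G_s(x)=\frac1c\prod_{i=1}^dw(x_i)^{1/d},\qquad c=\Big(\frac{z(\beta+1/d)}{z(\beta)}\Big)^d\le\Gamma.
\]
Log-convexity gives $c\ge1/A$ and $z(\beta-1)/z(\beta)\le A$. Therefore
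\[
G_s\le A\Gamma,\qquad\mu_{s-1}(G_s^{-d})=c^d\Big(\frac{z(\beta-1)}{z(\beta)}\Big)^d\le(A\Gamma)^d.
\]
By Markov's inequality, AS4 holds with $M=1024A\Gamma$, because $1024^{-d}\le(32d)^{-2}$. So $N$ and $t$ can be chosen independently of $d$, and the total number of one-coordinate transitions is
\[
\mathcal{O}\Big(\frac{d^2\log(2A\Gamma)}{\rho\,\epsilon^2}\Big).
\]
The dependence on dimension in~\cite{mms} is $d^2\log^2d$. Our finite sample bound attains the order $d^2$ found by Beskos, Crisan and Jasra~\cite{beskos} in their asymptotic analysis.

\section{Conclusion}

The accuracy to which an SMC sampler must mix does not have to improve as particles are added. With only a warm-start guarantee, accuracy of order $\min\{\epsilon,1/(\gamma S)\}$ suffices. With a spectral gap, additional particles can replace transitions until $\gamma(1-\rho)^{2t}$ reaches one.

Three questions are left open. First, Theorem~\ref{thm:lowermix}(b) uses polynomially many particles, so it does not exclude a weaker accuracy requirement for particular smaller values of $N$. Second, when $N$ is below $\log^2S$, our upper and lower bounds on $t$ may differ by a factor $\log\log S$. Third, the kernels in Theorem~\ref{thm:lowergap} are not reversible, and the critical number of transitions may be smaller for reversible kernels.

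\end{document}
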